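# Instance-Optimal Random Embeddings: How Far the Rademacher Bounds Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski and Temperoni described how the distortion of a Rademacher projection depends on the input. This paper asks how small the distortion can be on the same input when any random matrix is allowed.

For $m$ rows and failure probability $m^{-A}$, with $A>1$ fixed, we answer this for every input up to a constant factor. The optimum is the distortion one would see if the off-diagonal Gram entries were independent signs $\pm1/\sqrt m$. A single random matrix, whose columns are dual BCH codewords, attains it on all inputs at once. Rademacher projections miss it by a factor of up to $\sqrt{\ln m}$.

For sparse inputs and unit columns we also obtain the exact leading constant in a polynomial window of failure probabilities, when $m$ is a power of 4. It interpolates between the Welch bound and the Johnson–Lindenstrauss bound.

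## 1 Introduction

### 1.1 Background and Related Work

A random matrix $\Phi\in\mathbb R^{m\times n}$ distorts a unit vector $x$ by
$$E(x)=\|\Phi x\|^2-1 .$$
Write $\delta$ for the allowed failure probability and $L=\ln(1/\delta)$. Independent entries $\pm1/\sqrt m$ give distortion $(2+o(1))\sqrt{L/m}$ when $1\ll L\ll m$ [1]. On worst-case inputs this is optimal, in order [13,14] and in the constant [5]. The worst-case problem for finite point sets is treated in [12,16].

Skorski and Temperoni [21] went beyond the worst case. They proved that the moments of the Rademacher distortion are Schur-concave in $(x_i^2)$, so that concentrated inputs are distorted less. Their bounds are sharp for that matrix. The lower bounds above use particular hard inputs, and do not say whether another matrix could gain more from concentration. We therefore consider the following problem.

> For each profile $(x_i^2)$, find the smallest distortion that any random matrix can guarantee.

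Codes are natural competitors. Unit columns with inner products at most $B/\sqrt m$ in absolute value give the classical bound $B(\|x\|_1^2-1)/\sqrt m$, which is useless on spread-out inputs. Ailon and Liberty [2] used dual BCH codes to speed up random projections. Closest to our upper bound, Calderbank, Howard and Jafarpour [6] analyzed randomly placed BCH and Kerdock columns, and their argument gives distortion $O(\|x\|_1\sqrt{L/m})$. See [4] for related spectral bounds. On the negative side, the bounds of Welch, Sidelnikov and Alon [3,23] cover inputs with two non-zero entries. We know of no earlier matching bounds for general profiles.

### 1.2 Our Contribution

**(a) A lower bound for every input.** It holds for arbitrary random matrices, including those designed for the given profile.

**(b) One embedding that matches it.** For polynomially small $\delta$, it is optimal up to a constant on all inputs simultaneously.

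**(c) Exact constants for sparse inputs.** They place the transition to Rademacher optimality at sparsity of order $\sqrt L$.

**(d) A comparison with independent signs.** Every linear statistic of the inner products of distinct random codewords obeys the Chernoff bound for independent signs, up to a polynomially small error.

### 1.3 Organization

Section 2 fixes notation and quotes standard tools. Section 3 states the results and compares them with earlier bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2 Preliminaries

We write $\|x\|_0$ for the number of non-zero entries of $x$. A *signed permutation* of $x$ is obtained by permuting its coordinates and changing their signs.

**The benchmark.** The rate function of a random sign is
$$I(u)=\sup_\lambda(\lambda u-\ln\cosh\lambda)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\qquad 0\le u\le1 .$$
It satisfies $u^2/2\le I(u)\le u^2$, and $I(u)\sim u^2/2$ as $u\to0$. For a finite real array $a$ and $L\ge1$, put
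$$\Psi_L[a]=\max\Big\{\sum_e|a_e|b_e:\ 0\le b_e\le1,\ \sum_eI(b_e)\le L\Big\}=\inf_{\lambda>0}\frac{L+\sum_e\ln\cosh\lambda a_e}{\lambda}.\tag{1}$$
If $a$ has at most $L/\ln2$ non-zero entries, both sides equal $\|a\|_1$. Otherwise both are attained at $b_e=\tanh\lambda|a_e|$, where $\lambda$ solves $\sum I(b_e)=L$. By (1), $\Psi_{L+3}\le(1+3/L)\Psi_L$.

Let $\kappa_L[a]$ be the same maximum under the constraint $\sum b_e^2\le L$. Then $\kappa_L\le\Psi_L\le\sqrt2\,\kappa_L$. This is the $K$-functional that governs Rademacher sums [19]. If $a^*$ is the decreasing rearrangement of $|a|$, Holmstedt's formula gives
$$\kappa_L[a]\asymp\sum_{e\le L}a_e^*+\sqrt L\Big(\sum_{e>L}a_e^{*2}\Big)^{1/2}.\tag{2}$$

For a unit vector $x$, set $a(x)=(2x_ix_j)_{i<j}$ and
$$\Psi_L(x)=\Psi_L[a(x)].$$
We have $\|a(x)\|_2\le\Psi_L(x)\le2\sqrt{L(1-\|x\|_4^4)}$.

The function $\Psi_L(x)$ is *Schur-concave* in $(x_i^2)$. Indeed, the terms in (1) have the form $f(x_i^2x_j^2)$ with $f$ increasing and concave. Moving $x_1^2$ and $x_2^2$ closer together at a fixed sum does not decrease $f(x_1^2x_2^2)$ or any of the sums $f(x_1^2x_j^2)+f(x_2^2x_j^2)$.

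**Codes.** For $s\ge2$ and $B\ge1$, an *$(s,B)$-code* is a set $\mathcal C=-\mathcal C\subset\{\pm m^{-1/2}\}^m$ with two properties. A uniform element has $2s$-wise independent coordinates, and $|\langle v,w\rangle|\le B/\sqrt m$ whenever $v\ne\pm w$.

Duals of extended BCH codes are $(s,2s-2)$-codes for all large powers of two $m$. Kerdock codes are $(2,1)$-codes for $m=4^r\ge16$ [18, Chs. 5, 9, 15]. For uniform $v\in\mathcal C$, Khintchine's inequality gives
$$\big(\mathbf E\langle v,u\rangle^{2s}\big)^{1/2s}\le\sqrt{2s/m}\,\|u\|,\qquad\text{and hence}\qquad\beta:=2/|\mathcal C|\le(2s/m)^s,\tag{3}$$
where the second bound follows by taking $u\in\mathcal C$.

**Standard tools.**

- *Contraction* [17, Thm. 4.4]. For independent symmetric random vectors $X_i$ and $|c_i|\le1$, $\mathbf P(\|\sum c_iX_i\|\ge y)\le2\mathbf P(\|\sum X_i\|\ge y)$.
- *Bonami's inequality* [17]. A quadratic Rademacher chaos $Y$ has $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$. If $\mathbf EY=0$, then $p=4$ gives $\mathbf E|Y|\ge\|Y\|_2/9$, and so $\mathbf P(Y\ge0)\ge1/324$.
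- *Burkholder's inequality.* Martingale differences satisfy $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$ for $p\ge2$.
- *The Kővári–Sós–Turán–Sidorenko inequality.* For two independent IID families $(V_i)$, $(W_j)$ and a measurable set $G$, two uses of Jensen's inequality give
$$\mathbf P\big((V_i,W_j)\in G\text{ for all }i\le k,\ j\le l\big)\ge\mathbf P\big((V_1,W_1)\in G\big)^{kl}.\tag{4}$$

**Averaging.** Suppose that $\mathbf P(|E(x')|>\epsilon)\le\delta$ for all signed permutations $x'$ of $x$, and that $n\ge\|x\|_0^2/\delta$. Given $\Phi$, let $v_i$ be IID with law $\mu_\Phi$, the law of a uniformly chosen column times a random sign. A column is repeated on the support of $x$ with probability at most $\delta$. Therefore
$$\mathbf E_\Phi\,\mathbf P\Big(\Big|\big\|\textstyle\sum_i x_iv_i\big\|^2-1\Big|>\epsilon\Big)\le2\delta.\tag{5}$$

## 3 Results

### 3.1 Main Result

A single known vector can be preserved exactly. Optimality is therefore measured over all vectors with a given profile, that is, over signed permutations.

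**Theorem 1 (Optimal Distortion for Every Input).** *There are absolute constants $c,C>0$ such that the following hold.*

**(a)** *Let $A\ge1$, $m\ge m_0(A)$ and $s=\lceil A\rceil+2$. Draw the columns of $\Phi$ independently and uniformly from the dual BCH $(s,2s-2)$-code whose length is the power of two in $(m/2,m]$, and pad with zero rows. For every $n$, every unit $x\in\mathbb R^n$ and every $\delta\in[m^{-A},1/e]$,*
$$\mathbf P\Big(|E(x)|>CA\,\frac{\Psi_L(x)}{\sqrt m}\Big)\le\delta .$$

**(b)** *Let $m$ exceed an absolute constant, and let $e^{-m}\le\delta\le1/(m\ln^5m)$. Let $x\in\mathbb R^n$ be a unit vector with $\|x\|_0\ge2$ and $n\ge\|x\|_0^2/\delta$. For every random $m\times n$ matrix, some signed permutation $x'$ of $x$ satisfies*
$$\mathbf P\Big(|E(x')|>c\,\frac{\Psi_L(x)}{\sqrt m}\Big)>\delta .$$

The upper limit on $\delta$ in (b) is necessary up to the logarithmic factor. Columns drawn uniformly from $\pm e_1,\dots,\pm e_m$ preserve a 2-sparse vector exactly with probability $1-1/m$.

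For exact constants we consider matrices with unit columns. These are the matrices that, like the Rademacher matrix, do not distort 1-sparse inputs. Let $\epsilon_K(m,\delta)$ be the infimum of those $\epsilon$ for which, for every $n$, some random matrix of this kind has $\mathbf P(|E(x)|>\epsilon)\le\delta$ for all unit $x$ with $\|x\|_0\le K$. Define $u_K\in(0,1]$ by
$$I(u_K)=\min\Big\{\ln2,\ L\Big/\binom K2\Big\}.$$
Then $(K-1)u_K$ is the value of $\Psi_L$ on a flat $K$-sparse vector.

**Theorem 2 (Exact Distortion for Sparse Inputs).** *Fix $3/2<\alpha\le A$. Let $m\to\infty$ with $m^{-A}\le\delta\le m^{-\alpha}$. Uniformly in $K\ge2$,*
$$\epsilon_K(m,\delta)\ge(1+o(1))\frac{(K-1)u_K}{\sqrt m}.$$
*Equality holds for all $K$ if $A<2$ and $m$ runs over powers of 4. It holds for all $A$ and $m$ if $K^2/L\to\infty$.*

Equality for all $K$ cannot extend to $A>2$. If $\delta=o(m^{-2})$, then (5) and Sidelnikov's bound $\mathbf E\langle v,w\rangle^4\ge3/(m(m+2))$ for IID unit vectors force $\sqrt m\,\epsilon_2\ge3^{1/4}-o(1)$.

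The proofs follow three routes.

- **Upper bounds:** linearize the exponential moment, then reveal the columns in a suitable order.
- **General lower bound:** pass to a bilinear form, cut it into independent rectangles, then apply (4).
- **Exact lower bound:** show that three moment inequalities survive conditioning, then build a bad support block by block.

### 3.2 Techniques: Gram Entries as Independent Signs

For an $(s,B)$-code, let $h(v,w)=\frac{\sqrt m}B\langle v,w\rangle\mathbf 1_{v\ne\pm w}$. This takes values in $[-1,1]$.

**Theorem 3 (Chernoff Bound for Random Codewords).** *Let $v_1,\dots,v_n$ be independent uniform codewords. For every real array $(a_{ij})_{i<j}$ and every $L\ge1$,*
$$\mathbf P\Big(\Big|\sum_{i<j}a_{ij}h(v_i,v_j)\Big|>\Psi_L[a]\Big)\le4e^{-L}+m^{-s}e^{C_s\sqrt L}.$$

The error term does not depend on $n$, although the Gram matrix has rank at most $m$. The array need not have the form $a(x)$.

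### 3.3 Techniques: Anti-Concentration of Gram Entries

The converse rests on the following estimate, in which $y\otimes z=(y_iz_j)_{i,j}$.

**Theorem 4 (Lower Tail Bound for Bilinear Forms).** *Let $m$ exceed an absolute constant and let $L\ge\ln m+5\ln\ln m$. Let $v_i,w_j$ be IID symmetric vectors in $\mathbb R^m$ with $\mathbf P(\|v_1\|\ge1/8)\ge1/4$. For all finite non-negative sequences $y,z$,*
$$\mathbf P\Big(\Big|\sum_{i,j}y_iz_j\langle v_i,w_j\rangle\Big|\ge c_0\frac{\kappa_L[y\otimes z]}{\sqrt m}\Big)\ge100e^{-L},$$
*where $c_0>0$ is absolute.*

The entries of $y\otimes z$ that matter may lie on many scales. We separate the scales with a version of the blocking technique used for Hardy inequalities [11].

**Lemma 1.** *Let $\xi,\omega$ be finite measures on two finite sets. Let $R$ be a subset of their product whose sections $R_j=\{i:(i,j)\in R\}$ are nested. Then $R$ contains rectangles $P_r\times Q_r$, with the $P_r$ disjoint and the $Q_r$ disjoint, such that*
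$$\sum_r\xi(P_r)\,\omega(Q_r)\ge\tfrac18(\xi\otimes\omega)(R).$$

The rate function $I$ enters Theorem 2 through the next lemma. Let $H_1=t$, $H_2=t^2-1$ and $H_3=t^3-3t$.

**Lemma 2.** *Given $p>3$, $M\ge1$, $u\in(0,1)$ and $\eta>0$, there are $\zeta>0$ and an integer $b_0$ with the following property. If $t_i$ are IID with $\mathbf E|t_1|^p\le M$ and $\mathbf EH_d(t_1)\ge-\zeta$ for $d=1,2,3$, then for every positive multiple $b$ of $b_0$,*
$$\mathbf P(t_1+\dots+t_b\ge bu)\ge e^{-b(I(u)+\eta)}.$$

Its proof borrows Hermite interpolation from linear programming bounds for energy [8]. The construction in Theorem 2 combines dependent random choice [10] with the neighbourhood iteration used to count cliques in locally dense graphs [15].

### 3.4 Numerical Comparison

For polynomially small $\delta$, the true Rademacher distortion is $(2+o(1))\sqrt{L(1-\|x\|_4^4)/m}$, by Cramér's moderate deviation theorem applied to the rows. No sharper analysis of that matrix can therefore close the gaps in Table 1, whose last column follows from (2).

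| Profile | Rademacher [21] | Coherence bound | Optimal (Theorem 1) |
|---|---|---|---|
| flat, $K\ge2$ entries | $\sqrt L$ | $K$ | $\min(K,\sqrt L)$ |
| $x_i\propto i^{-\gamma}$, $\frac12<\gamma<1$ | $\sqrt L$ | $K^{2-2\gamma}$ | $L^{1-\gamma}\ln^\gamma L$ |
| $x_i\propto1/i$ | $\sqrt L$ | $\ln^2K$ | $\ln^2L$ |
| $x_i\propto i^{-\gamma}$, $\gamma>1$ | $\sqrt L$ | $1$ | $1$ |

*Table 1. The order of $\sqrt m$ times the distortion, for $\delta=m^{-A}$ with $A>1$. The power laws have $K\ge L$ entries.*

In the window of Theorem 2, the coherence bound $(K-1)/\sqrt m$ is asymptotically optimal as long as $\binom K2\le\log_2(1/\delta)$. Table 2 shows how quickly Rademacher projections catch up afterwards.

| $K/\sqrt L$ | $1$ | $\sqrt{2/\ln2}$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| ratio | $0.25$ | $0.72$ | $0.82$ | $0.96$ | $1$ |

*Table 2. Limiting ratio of the optimal squared distortion to the Rademacher one.*

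## 4 Conclusions

At failure probability $m^{-A}$ with $A>1$, the best distortion for any profile is of order $\Psi_L(x)/\sqrt m$. The Schur-concave dependence found in [21] thus extends to this benchmark for all embeddings. The gain from concentration is larger than independent entries provide: on flat sparse inputs it reaches a factor of order $\sqrt L$, where the Rademacher gain is bounded.

Two questions remain open here. One is the exact constant for general profiles. The other is the optimal order when $\delta$ is smaller than every power of $m$, where Theorem 1(b) applies but Theorem 1(a) does not.

## A Proofs

### A.1 Proof of Lemma 1

For $r\in\mathbb Z$ let $Q_r=\{j:2^r\le\xi(R_j)<2^{r+1}\}$. Keep the non-empty $Q_r$ of one parity of $r$, chosen so that they carry at least half the mass of $R$.

Let $S_r$ be the smallest section with $j\in Q_r$. Put $P_r=S_r\setminus S_{r'}$, where $r'$ is the preceding kept index, and $P_r=S_r$ if there is none. The sets $S_r$ increase, so the $P_r$ are disjoint. Since $\xi(S_{r'})<2^{r-1}$, we have $\xi(P_r)\ge2^{r-1}\ge\xi(R_j)/4$ for all $j\in Q_r$. Summing over $j$ proves the claim. ∎

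### A.2 Proof of Lemma 2

Let $\mathcal P_\zeta$ be the set of laws satisfying the hypotheses. It is weakly compact because $p>3$. For $\lambda\ge0$ and all real $t$,
$$e^{\lambda t}\ge\cosh\lambda+\lambda\cosh\lambda\;H_1+\frac{\lambda\sinh\lambda}2H_2+\frac{\lambda\cosh\lambda-\sinh\lambda}2H_3 .$$
Indeed, the right side is the cubic that matches $e^{\lambda t}$ and its derivative at $\pm1$, and the interpolation error is a non-negative multiple of $(t^2-1)^2$. All its coefficients are non-negative. Thus every law in $\mathcal P_0$ has $\mathbf Ee^{\lambda t}\ge\cosh\lambda$.

Write $S_b=t_1+\dots+t_b$. Cramér's theorem, which needs no moment assumption [7,9], gives for such a law
$$\lim_b\frac1b\ln\mathbf P(S_b\ge bu')=\inf_{\lambda\ge0}\big(\ln\mathbf Ee^{\lambda t}-\lambda u'\big)\ge-I(u').$$
Take $u'$ slightly above $u$. Then each law in $\mathcal P_0$ has some $b$ with $\mathbf P(S_b>bu)>e^{-b(I(u)+\eta)}$.

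For fixed $b$ this condition is weakly open, and by independence it passes to multiples of $b$. Finitely many of these open sets cover $\mathcal P_0$. Let $b_0$ be the product of their indices. The compact sets $\mathcal P_\zeta$ decrease to $\mathcal P_0$, so the same open sets cover $\mathcal P_\zeta$ for small $\zeta$. ∎

### A.3 Proof of Theorem 3

Write $h_{ij}=h(v_i,v_j)$. The constants $C$ depend only on $s$. If $\Psi_L[a]=\|a\|_1$, there is nothing to prove. Otherwise take the optimal $\lambda$ in (1) and put $\theta_{ij}=\tanh\lambda a_{ij}$, so that $\sum_{i<j}\theta_{ij}^2\le2L$.

By convexity, $e^{yh}\le(1+h\tanh y)\cosh y$ for $|h|\le1$. Hence
$$\sum_{i<j}a_{ij}h_{ij}>\Psi_L[a]\quad\Longrightarrow\quad W:=\prod_{i<j}(1+\theta_{ij}h_{ij})>e^L.\tag{6}$$

**Ordering the columns.** Regard $\theta$ as symmetric, and relabel the indices from last to first. Among $j$ remaining indices, give the label $j$ to one with the least sum of $\theta^2$ to the other remaining ones. Then
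$$r_j^2:=\sum_{i<j}\theta_{ij}^2\le\frac{4L}j,\qquad\text{and so}\qquad\sum_{i<j}|\theta_{ij}|\le2\sqrt L .$$
For $0\le i<j$ define
$$g_{ij}(w)=\prod_{k\le i}\big(1+\theta_{kj}h(v_k,w)\big),\qquad0<g_{ij}\le M:=e^{2\sqrt L}.$$
For fixed $j$ and $w$, this is a martingale in $i$ with increments at most $M|\theta_{ij}|$ in absolute value. Burkholder's inequality gives
$$\|g_{ij}(w)-1\|_{2s}\le CMr_j.\tag{7}$$

**A smoothing estimate.** For $g:\mathcal C\to\mathbb R$, let
$$Tg(v)=\mathbf E_wh(v,w)g(w)=\frac{\sqrt m}B\Big(\big\langle v,\mathbf E_w[w\,g(w)]\big\rangle-\frac\beta2\big(g(v)-g(-v)\big)\Big).$$
A uniform codeword has covariance $\mathrm{Id}/m$, so $\|\mathbf E_w[w\,g(w)]\|\le\|g\|_2/\sqrt m$. By (3), $\|Tg\|_{2s}\le Cm^{-1/2}\|g\|_{2s}$. Moreover $T1=0$, and $Tg$ is always odd.

Put $Z_j=\mathbf E_wg_{j-1,j}(w)$. Then
$$Z_j-1=\sum_{i<j}\theta_{ij}\,T(g_{i-1,j}-1)(v_i)$$
is a sum of martingale differences. By (7) and Burkholder's inequality, $\|Z_j-1\|_{2s}\le CMr_j^2/\sqrt m$. Summing over $j$ gives
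$$\Big\|\sum_j|Z_j-1|\Big\|_{2s}\le\frac{CML}{\sqrt m}.$$
By Markov's inequality, this sum is at most $1/2$ outside an event of probability $m^{-s}e^{C\sqrt L}$. In that case $\prod_jZ_j\le2$.

**Conclusion.** The variable $W/\prod_jZ_j=\prod_jg_{j-1,j}(v_j)/Z_j$ has mean one, as is seen by integrating $v_n,v_{n-1},\dots$ in turn. Thus $\mathbf P(W>e^L,\ \prod_jZ_j\le2)\le2e^{-L}$. Combine this with (6), and repeat for $-a$. ∎

### A.4 Proof of Theorem 4

Discard zero entries and sort $y,z$ decreasingly. Put $L'=L-20$. Below, $c$ denotes positive absolute constants.

**Step 1: reductions.** Condition on the vectors up to sign, and apply contraction on each side. This replaces each $v$ by $\mathbf 1_{\|v\|\ge1/8}\,v/\|v\|$, at the cost of a factor $64$ in the threshold and $4$ in the probability. Now $\|v\|\le1$, and the covariance matrix $\Sigma$ obeys the Welch bound [22]
$$\mathbf E\langle v,w\rangle^2=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}m\ge\frac1{16m}.$$
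For another factor $4$ in the probability, we may decrease any entries of $y$ and $z$.

It suffices to find, after such a decrease, rectangles $P_r\times Q_r$ with disjoint sides such that
$$\mathbf P\Big(\sum_r\sum_{(i,j)\in P_r\times Q_r}y_iz_j\langle v_i,w_j\rangle\ge\frac{c\,\kappa}{\sqrt m}\Big)\ge e^{-L'},\tag{8}$$
where $\kappa$ is the original value of $\kappa_L[y\otimes z]$.

To see this, set all unused entries of $y,z$ to zero. For each $r$, multiply the vectors indexed by $P_r$ and $Q_r$ by one fresh random sign. This changes neither the joint law nor the sum in (8). The remaining terms form a centered quadratic chaos in the new signs, which is non-negative with conditional probability at least $1/324$. Finally, $e^{-L'}/(16\cdot324)\ge100e^{-L}$.

**Step 2: one cell.** Call $X=\sum a_{ij}\langle v_i,w_j\rangle$ a *cell* of *weight* $\|a\|_2>0$. We claim that it has a *price* $\pi\in[1,L']$, depending only on $a$ and the law of the vectors, such that
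$$\mathbf P\Big(X\ge\frac{\pi\|a\|_2}{32\sqrt m}\Big)\ge e^{-\pi}.\tag{9}$$

Let $\sigma=\|a\|_2/(4\sqrt m)$. The terms of $X$ are orthogonal, so $\mathbf EX^2\ge\sigma^2$. Bonami's inequality, applied conditionally, gives $\|X\|_p\le p\|a\|_2$. With $p=2\ln m$,
$$\mathbf E\big[X^2;\,|X|>ep\|a\|_2\big]\le p^2e^{2-p}\|a\|_2^2\le\sigma^2/4 .$$
So the range $\sigma/2<|X|\le ep\|a\|_2$ contributes at least $\sigma^2/2$ to $\mathbf EX^2$. Since $\sum r^{-2}<2$, some range $2^{r-2}\sigma<|X|\le2^{r-1}\sigma$, with $r\ge1$ and $2^r=O(\sqrt m\ln m)$, contributes at least $\sigma^2/(4r^2)$.

By symmetry, $\mathbf P(X>2^{r-2}\sigma)\ge e^{-\pi}$ for $\pi=\ln(2r^24^r)$. We have $1\le\pi\le2^{r+1}$ and $\pi\le\ln m+4\ln\ln m+O(1)\le L'$. This proves (9).

**Step 3: the large entries.** Let $S$ be the sum of the $\lfloor L\rfloor$ largest entries of $y\otimes z$, and let $\pi$ be the price of $\langle v_1,w_1\rangle$. Take the $\lfloor L'/\pi\rfloor$ largest entries, or all of them if there are fewer, breaking ties in favour of small $i+j$. They form a set with nested sections, and their sum is at least $SL'/(2\pi L)$.

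Apply Lemma 1 to this set with the measures $y$ and $z$. By (4), (9) and the independence of the rectangles, with probability at least $e^{-L'}$ all inner products in the rectangles are at least $\pi/(32\sqrt m)$. This proves (8) with $S$ in place of $\kappa$.

If there are at most $L$ entries, then $\kappa=S$ and we are done. Otherwise choose $\lambda$ with $\sum\min(1,\lambda y_iz_j)^2=L$, and let $U=\{(i,j):\lambda y_iz_j\ge1\}$. Then $|U|\le L$, and Cauchy–Schwarz on $U^c$ gives
$$\kappa\le S+L/\lambda .$$
If $|U|\ge L/2$, then $L/\lambda\le2S$ and we are done again. It remains to prove (8) with $L/\lambda$ in place of $\kappa$, assuming that $\lambda^2\sum_{U^c}y_i^2z_j^2\ge L/2$.

**Step 4: the small entries.** Apply Lemma 1 to $U^c$ with the measures $(y_i^2)$ and $(z_j^2)$. Give each resulting rectangle $P\times Q$ the *size* $\ell=\lambda^2\|y_P\|_2^2\|z_Q\|_2^2$. The sizes sum to at least $L/16$.

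Consider a rectangle with $\ell\ge4$. Put $n_1=\|y_P\|_2^2/\|y_P\|_\infty^2$, and define $n_2$ likewise from $z_Q$. The rectangle avoids $U$, so $n_1n_2>\ell$. Hence there are positive integers
$$k\le\lceil n_1/2\rceil,\qquad l\le\lceil n_2/2\rceil,\qquad\ell/8<kl\le\ell/4 .$$
Indeed, start at the upper limits and decrease $k$ or $l$ by one at a time. Each step at most halves the product.

Renumber $y_P$ as $y_1\ge y_2\ge\cdots$, extend it by zeros, and decrease $y_i$ to $y_{k\lceil i/k\rceil}$. The remaining squared norm is at least
$$\sum_{i\ge k}y_i^2\ge\|y_P\|_2^2-(k-1)\|y_P\|_\infty^2\ge\tfrac12\|y_P\|_2^2 .$$
The residue classes modulo $k$ now carry identical coefficients, so they give $k$ IID vector sums. Do the same to $z_Q$ with $l$. The rectangle becomes a $k\times l$ *grid* of identically distributed cells, to which (4) applies. Each cell has weight at least $\|y_P\|_2\|z_Q\|_2/(2\sqrt{kl})\ge1/\lambda$.

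Collect the rectangles with $\ell<4$ into bundles of total size in $[4,8)$, discarding a remainder of size below $4$. Treat each bundle as one cell, forming a $1\times1$ grid. Altogether we have independent grids containing at least $(L/16-4)/8\ge L/200$ cells, each of weight at least $1/\lambda$.

We now select cells of total price $\Pi\in[L/200,L']$.

- If some grid has total price above $L'/2$, use it alone. Delete rows or columns until its price is at most $L'$. This is possible because one cell costs at most $L'$, and each deletion at most halves the price.
- Otherwise add whole grids until the price reaches $L'/2$ or no grid remains.

By (4) and (9), with probability at least $e^{-\Pi}$ the selected cells sum to at least $\Pi/(32\lambda\sqrt m)$. They form a union of rectangles with disjoint sides, so (8) follows. ∎

### A.5 Proof of Theorem 2

**Upper bounds.** If $K^2/L\to\infty$, then $(K-1)u_K\sim2\sqrt L$. The Rademacher matrix attains this value, by the bound $\mathbf P(|E(x)|>\epsilon)\le2\exp(-m(\epsilon^2/4-\epsilon^3/6))$ of [1].

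It remains to treat $K\le L$ when $A<2$ and $m$ is a power of 4. Use independent Kerdock columns. Two columns in the support of $x$ agree up to sign with probability $O(K^2/m^2)=o(\delta)$. Otherwise $\sqrt m\,E(x)=\sum_{i<j}a_{ij}(x)h_{ij}$. Theorem 3 with $L+3$ bounds the absolute value of this sum by $(1+3/L)\Psi_L(x)$, except with probability $4e^{-3}\delta+m^{-2+o(1)}$. By Schur-concavity, $\Psi_L(x)\le(K-1)u_K$.

**Lower bound: setup.** It suffices to treat $K\le C\sqrt L$ for each fixed $C$. The case $K^2/L\to\infty$ then follows from the monotonicity of $\epsilon_K$ in $K$, because $C\,I^{-1}(2/C^2)\to2$ as $C\to\infty$.

Suppose the bound fails. Along a subsequence, $u_K\to u_*>0$, and $K$ is constant or tends to infinity. Moreover, the distortion $\tau/\sqrt m$ is achievable, where $\tau=(K-1)u_0$ for a fixed $u_0\in(0,u_*)$.

Write $t(v,w)=\sqrt m\langle v,w\rangle$. Sum (5) over flat vectors of sparsity $2,\dots,K$, and fix a suitable realization of $\Phi$. This gives a symmetric measure $\mu$ on the unit sphere with
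$$\mu^k\Big(\Big|\sum_{i<j\le k}t(v_i,v_j)\Big|>\frac{k\tau}2\Big)\le2K\delta\qquad(2\le k\le K).\tag{10}$$
Put $D=2C\sqrt L$ and fix $p\in(3,2\alpha)$. All constants below are independent of $m$, which is assumed large.

**Step 1: a moment bound that survives conditioning.** We claim that for some constant $M\ge1$,
$$\iint|t|^p\,d\nu\,d\nu\le M\qquad\text{for every probability measure }\nu\le e^D\mu.\tag{11}$$

Let $1\le j\le j_0=\min(\lfloor K/2\rfloor,\lfloor L/(8D)\rfloor)$. Apply (10) to $2j$ vectors, and again with the last $j$ negated. It follows that the sum of the $j^2$ cross terms exceeds $j\tau$ in absolute value with $\mu^{2j}$-probability at most $4K\delta$. By (4), for either sign,
$$\nu^2(\pm t>\tau/j)^{j^2}\le e^{2jD}\cdot4K\delta\le e^{-L/2}.$$
The ratio $\tau/j_0$ is bounded. For $\tau/j_0\le y\le\tau$, the choice $j=\lceil\tau/y\rceil$ gives $\nu^2(|t|>y)\le2e^{-y^2/(8C^2)}$. So values $|t|\le\tau$ contribute a bounded amount to (11). By (10) with $k=2$, larger values contribute at most $m^{p/2}e^{2D}\cdot2K\delta=o(1)$.

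**Step 2: finding good points.** Fix $u\in(u_0,u_*)$ and $\eta>0$ with $I(u)+2\eta<I(u_*)$. Take $\zeta$ and $b_0$ from Lemma 2 with moment bound $8M$. The kernels
$$G_1=H_1(t),\qquad G_2=H_2(t),\qquad G_3=H_3(t)+\frac{6t}{m+2}$$
are positive multiples of the first three non-constant Gegenbauer polynomials. They are therefore positive semidefinite on the sphere [20].

Call $w$ *good for $\nu$* if, for $v\sim\nu$,
$$\mathbf E|t(v,w)|^p\le8M\qquad\text{and}\qquad\mathbf EG_d(v,w)\ge-\zeta/2\quad(d=1,2,3).$$
For large $m$, Lemma 2 then applies to the law of $t(v,w)$.

Let $\nu_0\le e^{D/2}\mu$ be a probability measure. Suppose that the points good for $\nu_i$ have $\nu_i$-measure below $1/8$. By (11), the moment condition fails on measure at most $1/8$. So the condition for some $d=d(i)$ fails on a set of measure at least $1/4$. Let $\nu_{i+1}$ be $\nu_i$ conditioned on that set. Then $\iint G_{d(i)}\,d\nu_i\,d\nu_j\le-\zeta/2$ for all $j>i$.

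If $r$ steps use the same $d$, positive semidefiniteness applied to the sum of their measures gives
$$0\le rM'-r(r-1)\zeta/2,$$
where $M'$ depends only on $M$. Hence the process stops within a constant number $i_0$ of steps. Since $4^{i_0}\le e^{D/2}$, every use of (11) was valid. We obtain a probability measure $\nu'\le4^{i_0}\nu_0$ whose good points have $\nu'$-measure at least $1/8$.

**Step 3: one block.** For a block $\mathbf v=(v_1,\dots,v_b)$, let
$$N(\mathbf v)=\Big\{w:\sum_{i\le b}t(v_i,w)\ge bu\Big\}.$$
Let $b$ be a fixed multiple of $b_0$, and put $\rho'=e^{-b(I(u)+\eta)}/16$. For $\mathbf v\sim(\nu')^b$, Lemma 2 and Fubini's theorem give $\mathbf E\,\nu'(N(\mathbf v))\ge2\rho'$. So $\nu'(N(\mathbf v))\ge\rho'$ with probability at least $\rho'$. By (11), there is a constant $T$ such that some pair in the block has $|t|>T$ with probability at most $\rho'/2$.

Now use $\nu_0\ge4^{-i_0}\nu'$. There are constants $q,\rho>0$ such that every probability measure $\nu_0\le e^{D/2}\mu$ satisfies
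$$\nu_0^b\Big(\nu_0(N(\mathbf v))\ge\rho\ \text{ and }\ |t(v_i,v_j)|\le T\text{ for all }i\ne j\Big)\ge q.\tag{12}$$
The number $i_0$ does not depend on $b$. Choosing $b$ large, we may therefore take $\rho=e^{-b(I(u)+2\eta)}$.

Statement (12) also holds for $b=1$ with some constants $q,\rho>0$. The proof is the same, using $\mathbf P(t_1\ge u)\ge\mathbf P(t_1+\dots+t_{b_0}\ge b_0u)/b_0$.

**Step 4: iteration.** Use $b=1$ if $K$ is constant, and the large $b$ otherwise. Let $R=\lfloor K/b\rfloor$. In both cases $\rho^{-R}\le e^{D/2}$; in the second case this holds because $I(u)+2\eta<1$.

Reveal $R$ blocks of IID samples from $\mu$. Start with $N_0$ equal to the whole sphere. Require block $r$ to lie in $N_{r-1}$ and to satisfy the event in (12) for $\nu_0=\mu(\cdot\mid N_{r-1})$. Then put $N_r=N_{r-1}\cap N(\text{block }r)$.

Inductively $\mu(N_r)\ge\rho^r$, so (12) applies at every step. All requirements hold with probability at least
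$$\prod_{r=1}^Rq\,\rho^{b(r-1)}=q^R\rho^{\,b\binom R2}.$$
For constant $K$, this is a positive constant. For $K\to\infty$, it is at least
$$\exp\Big(-O(K)-\binom K2\big(I(u)+2\eta\big)\Big)\ge e^{-(1-c)L}$$
for some $c>0$, because $\binom K2I(u_K)\le L$. In both cases it exceeds $2K\delta$.

On this event the $k=Rb$ vectors satisfy
$$\sum_{i<j\le k}t(v_i,v_j)\ge b^2\binom R2u-R\binom b2T=(1-o(1))\binom K2u>\binom K2u_0\ge\frac{k\tau}2 .$$
This contradicts (10). ∎

### A.6 Proof of Theorem 1

**Part (a).** Let $m'$ be the length of the code, $B=2s-2$ and $a=a(x)$. Then
$$E(x)=\frac B{\sqrt{m'}}\sum_{i<j}a_{ij}h_{ij}+Y,\qquad Y=\sum_{i<j}a_{ij}\langle v_i,v_j\rangle\mathbf 1_{v_i=\pm v_j}.$$
The terms of $Y$ are orthogonal, so $\mathbf EY^2=\beta\|a\|_2^2$. Hence $|Y|\le\|a\|_2/\sqrt{m'}$ except with probability $m'\beta=O_s(m^{1-s})$.

Apply Theorem 3 with $L+3$, and use $\Psi_{L+3}\le4\Psi_L$ and $\|a\|_2\le\Psi_L$. We obtain $|E(x)|\le(4B+1)\Psi_L(x)/\sqrt{m'}$, except with probability
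$$4e^{-3}\delta+m^{-s+o(1)}+O_s(m^{1-s})\le\delta .$$

**Part (b).** Put $\epsilon=c\Psi_L(x)/\sqrt m$, and suppose the claim fails. Assume $x_1\ge x_2\ge\dots\ge0$, extended by zeros. By (5), there are IID symmetric vectors $v_i$ such that $S=\sum x_iv_i$ satisfies
$$\mathbf P\big(\big|\|S\|^2-1\big|>\epsilon\big)\le2\delta.\tag{13}$$
Split $S=S_{\rm odd}+S_{\rm even}$ by the parity of the index. The vector $S_{\rm odd}-S_{\rm even}$ has the same law as $S$, so
$$\mathbf P\big(|\langle S_{\rm odd},S_{\rm even}\rangle|>\epsilon/2\big)\le4\delta.\tag{14}$$
Let $k=2\lfloor L/8\rfloor$ and $V=\sum_{r\ge1}x_{rk}v_r$. The columns have arbitrary lengths, and we distinguish three cases.

*Case 1: $\mathbf P(\|v_1\|\ge1/8)\ge1/4$.* Let $y$ and $z$ be the odd and even subsequences of $x$. The map $(i,j)\mapsto(i,j-1)$ sends pairs $i<j$ of equal parity injectively to pairs of opposite parity, and does not decrease $x_ix_j$. Hence $\Psi_L(x)\le4\sqrt2\,\kappa_L[y\otimes z]$. For small $c$, Theorem 4 contradicts (14).

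*Case 2: $\mathbf P(\sqrt k\|V\|\ge1/8)\ge1/4$.* Decrease each $x_i$ to $x_{k\lceil i/k\rceil}$. By contraction, (14) still holds with $16\delta$ on the right. Grouping indices modulo $k$ writes each side of the inner product as a sum of $k/2$ independent copies of $V$.

Apply Theorem 4 to the law of $\sqrt k\,V$, with $y=z=(k^{-1/2},\dots,k^{-1/2})$ of length $k/2$. Since $k^2/4\ge L$, we have $\kappa_L[y\otimes z]=\sqrt L/2\ge\Psi_L(x)/4$. This is again a contradiction for small $c$.

*Case 3: neither holds.* Write
$$S=\sum_{i\le k}x_iv_i+\sum_{i\le k}V_i,\qquad V_i=\sum_{r\ge1}x_{rk+i}v_{rk+i}.$$
By contraction, $\mathbf P(\sqrt k\|V_i\|\ge1/8)\le1/2$. The $2k$ summands are independent. So with probability at least $4^{-k}$, we have $\|v_i\|<1/8$ and $\sqrt k\|V_i\|<1/8$ for all $i\le k$.

On this event the squared norms of the summands total at most $1/32$. Conditionally on it, the summands remain independent and symmetric. Markov's inequality then gives
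$$\mathbf P\big(\|S\|^2\le1/16\big)\ge4^{-k}/2>2\delta .$$
But $\epsilon\le2c\sqrt{L/m}\le2c<1/2$, which contradicts (13). ∎
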